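# Local Order Compounds across Rounds: The Smallest Blocks for Distributed Maximum Likelihood and the Price of Omitting Curvature

Claude

*Autonomous unpublished manuscript*

*A frontier for analytic likelihoods, with lower bounds for arbitrary protocols*

## Abstract

How few observations can each machine hold if $R$ rounds of communication are to reproduce the centralized maximum likelihood estimator on $N$ observations? For analytic likelihoods, possibly misspecified, the answer uniformly in the dimension is $(\log N)^{1/R}$, up to a factor of order $(\log\log N)^{1/R}$. The upper bound comes from cancelling local bias in every round. Each worker uploads one vector and one symmetric matrix, as for a Newton step, but with blocks of size $m$ a round multiplies the number of correct digits by a factor of order $m$. The lower bound holds for all randomized interactive protocols with unlimited local computation and messages of polynomial length, already in dimension $N^{o(1)}$. We also prove that the matrix is indispensable: with messages of the size of a score vector, the smallest block size is $(\log N)/R$, up to a factor $\log\log N$. Block size and rounds therefore combine as $m^R$ when curvature is transmitted and as $mR$ when it is not.

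**Keywords:** distributed estimation, maximum likelihood, bias correction, U-statistics, round complexity, communication lower bounds

**JEL Classification:** C13, C55, C63

## 1. Introduction

Suppose that $N$ observations are divided among $K$ workers in blocks of size $m=N/K$. The average of the local maximum likelihood estimators (MLEs) has a bias of order $1/m$. Boucher (2026) combines two remedies: split-sample extrapolation of order $r$ on each worker, followed by $q$ synchronized Newton corrections. For fixed $(r,q)$ the bias becomes $m^{-2^qr}$, so one round is worth a doubling of the local order. That paper proves this exponent sharp for its own construction and leaves other protocols open.

This raises a question about the problem itself. If workers may correct to any order and compute anything, what is a round worth, and how small can the blocks be? We answer it for analytic likelihoods, where smoothness puts no limit on the order. We count the first upload as a round, so $R=q+1$.

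**Contributions.**

1. *Order compounds across rounds* (Theorem 1). With the uplink of Newton's method, first-order equivalence to the centralized MLE holds as soon as $m\to\infty$ and
$$m\ \ge\ C(\log N)^{1/R}.\tag{1}$$
The constant depends neither on $R$ nor on the dimension.

2. *No protocol does substantially better* (Theorem 2). For fixed $R$, even $\sqrt N$-consistency is impossible with messages of polynomial length when
$$m\ \le\ c\,(\log N/\log\log N)^{1/R}.\tag{2}$$
Blocks of size $(\log N)^b$ thus need exactly $\lceil 1/b\rceil$ rounds whenever $1/b$ is not an integer. Given a starting point of accuracy $1/\log N$ or better, the upper and lower bounds agree up to constants (Corollary 1).

3. *The price of omitting curvature* (Theorem 3). With uploads of one vector, $mR\ge C\log N$ suffices, and $mR\log(2m)\ge c\log N$ is necessary for every protocol.

**What is not claimed.** The upper bounds hold in fixed and in growing dimension. The lower bounds use misspecified models whose dimension grows with $N$, and give no bound for a prescribed model such as logistic regression. We make no claim about running time.

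Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 constructs the estimator, Sections 5 to 7 state the theorems, and Section 8 discusses their limits. Complete proofs are in Appendices A and B.

## 2. Related literature and positioning

**Local debiasing.** Zhang et al. (2013) analyse plain and subsample-corrected averaging. Dereziński and Mahoney (2019) remove the bias of averaged inverse Hessians by determinantal weights. Our correction uses a classical idea from functional estimation: approximate the target by a polynomial, then estimate the polynomial without bias (Lepski et al., 1999). The unbiased estimator is a U-statistic (Hoeffding, 1948). Zhou et al. (2021) use such statistics in Taylor expansions around a pilot.

**Global corrections.** Huang and Huo (2019) add one Newton step to the average. Shamir et al. (2014), Jordan et al. (2019) and Fan et al. (2023) iterate with local curvature and gain a fixed power of $m$ per round. Montagnani et al. (2026) improve accuracy by uploading third derivatives. For scalar equations, Colbrook (2026) proves the Kung–Traub conjecture that $n$ function or derivative evaluations give order at most $2^{n-1}$. Our uploads escape that bound because their expectations are nonlinear in the population score.

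**Lower bounds.** Salehkaleybar et al. (2021) determine the one-round minimax error for losses with Lipschitz gradients, up to logarithms. The multi-round bounds of Arjevani and Shamir (2015), Duchi et al. (2018) and Woodworth et al. (2021) restrict either the form of the iterates or the access to the losses. Feldman and Ghazi (2017) show that statistics of $m+1$ observations can be much stronger than statistics of $m$.

Our proof reduces estimation to pointer jumping among colluding parties, in a model related to that of Kumar et al. (2019). It borrows the message count of Babai et al. (2003), the passage from one instance to many of Viola and Wigderson (2009), and the conditionally independent copies of Zhang and Yeung (1998).

**Gap.** To our knowledge, neither the exponent $1/R$ nor the separation between $m^R$ and $mR$ has appeared before. Table 1 compares the regimes.

**Table 1.** Block sizes for first-order equivalence with a fixed number $R$ of rounds, in dimension $p$.

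| Result | Uplink per worker and round | Sufficient | Necessary for all protocols |
|---|---|---|---|
| Fan et al. (2023) | $p$ numbers | $N^{1/(R+1)}$, up to logarithms | — |
| Boucher (2026), fixed $r$ | $O(p^2)$ numbers | $m\gg N^{1/(2^Rr)}$ | — |
| Theorems 1 and 2 | $O(p^2)$ numbers | $(\log N)^{1/R}$ | $(\log N/\log\log N)^{1/R}$ |
| Theorem 3 | $p$ numbers | $(\log N)/R$ | $\log N/(R\log\log N)$ |

## 3. Environment, protocols and assumptions

### 3.1. Likelihood and partitions

Let $X_1,\dots,X_N$ be i.i.d. from an unknown law $P$, and let worker $k$ hold a block $D_k$ of $m$ of them. The model $f(\cdot;\theta)$ is known and need not contain $P$. The parameter set $\Theta$ is the closed ball of radius $2$ in $\mathbb R^p$. Write
$$g_i=\nabla_\theta\log f(X_i;\cdot),\qquad g=\mathbb E g_i,\qquad H=Dg .$$
Vectors carry the Euclidean norm, matrices the operator norm, and pairs the sum of the two. The dimension, the model and $P$ may change with $N$.

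### 3.2. Assumptions

Fix $\Lambda\ge4$, and let $\Omega$ be the open $1/\Lambda$-neighbourhood of $\Theta$ in $\mathbb C^p$. A *field* is a bounded holomorphic map $\Omega\to\mathbb C^p$, with the supremum norm.

**Assumption 1** (Analytic scores). Almost surely, $g_i$ extends to a field with $\|g_i\|\le\Lambda$.

**Assumption 2** (Identification). We have $-H\succeq\Lambda^{-1}I$ on $\Theta$, and $g(\theta_0)=0$ for some $\theta_0$ with $\|\theta_0\|\le1$.

Logistic regression with bounded, nondegenerate covariates is an example, after rescaling the parameter. Local MLEs need not exist. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Lambda$.

Put $\psi(X_i)=-H(\theta_0)^{-1}g_i(\theta_0)$. Let $U_k$ and $U_N$ be its averages over $D_k$ and over the whole sample. An estimator $\tilde\theta$ is *efficient* if, uniformly under the assumptions,
$$\tilde\theta-\theta_0=U_N+o_p(N^{-1/2}).$$
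For fixed $p$ this is first-order equivalence to the centralized MLE. In every dimension it implies $\|\tilde\theta-\theta_0\|=O_p(N^{-1/2})$.

### 3.3. Protocols

An *$(R,B)$-protocol* has $R$ rounds. In each round the coordinator sends messages of any length, and then every worker uploads $B$ bits. The coordinator holds no data and announces the estimate after the last round. All parties know the model, share randomness, and may apply arbitrary measurable rules.

## 4. The local correction

### 4.1. Two polynomials

For a field $h$ with a distinguished simple zero $\theta(h)$, put
$$\Phi(h)=\big(\theta(h),\,Dh(\theta(h))\big).$$
Our target is $\Phi(g)=(\theta_0,H(\theta_0))$. A *reference* is a real pair $(x,A)$ with $\|x\|\le1$ and $A$ symmetric and invertible. Its *error* is $\|(x,A)-\Phi(g)\|$.

Set $h^0(z)=A(z-x)$ and $h^s=h^0+s(h-h^0)$. For small $s$, following the zero near $x$,
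$$\Phi(h^s)=\sum_{j\ge0}s^j\,\Phi_j(h-h^0).\tag{3}$$
Here $\Phi_j(u)$ is a homogeneous polynomial of degree $j$ in finitely many derivatives of $u$ at $x$. Its coefficients depend only on the reference.

The *warm polynomial* of order $r$ is
$$\Pi(h)=\sum_{j\le r}\Phi_j(h-h^0).$$
For $r=1$ it equals $(x-A^{-1}h(x),\,Dh(x))$, a Newton-type step together with a fresh Hessian.

When the reference is poor, (3) may diverge at $s=1$, and we continue it by a classical conformal change of variable. Take $A=-I$. Let $\mathcal D$ be the complex $\tau$-neighbourhood of $[0,1]$, for a small constant $\tau$ fixed in Lemma 1. Let $\varphi$ map the unit disc conformally onto $\mathcal D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry $\varphi$ has real coefficients, and $\varphi(w_*)=1$ for some $w_*\in(0,1)$.

The *cold polynomial* is obtained by substituting $s=\varphi(w)$ in (3), truncating after $w^r$, and setting $w=w_*$. It also has degree at most $r$ in $h$.

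### 4.2. Unbiased evaluation

Let $r\le m$. Write $\Pi(h)=\sum_{j\le r}Q_j(h,\dots,h)$ with $Q_j$ symmetric and $j$-linear. Worker $k$ computes
$$J_k=\sum_{j\le r}\binom mj^{-1}\sum_{\{i_1,\dots,i_j\}\subset D_k}Q_j(g_{i_1},\dots,g_{i_j}).\tag{4}$$
A superscript $\theta$ denotes the vector component of $\Pi$ or $J_k$. The matrix component is symmetric.

Formula (4) is itself a split-sample extrapolation of order $r$. Apply $\Pi$ to the average score of a sub-block of size $m'$, and average over all such sub-blocks. The result is a polynomial in $1/m'$ of degree less than $r$, with constant term $J_k$. So $J_k$ is obtained from the Vandermonde weights of Boucher (2026), with $\Pi$ in place of the local fit.

### 4.3. The estimator

**Algorithm 1.** Choose an order $r$ and disjoint groups of workers $G_1,\dots,G_R$. Start from $(x,A)=(0,-I)$. In round $t$:

1. The coordinator broadcasts $(x,A)$.
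2. Each worker in $G_t$ uploads (4), using the cold polynomial if $t=1$ and the warm one otherwise.
3. The coordinator replaces $(x,A)$ by the average upload. If $t<R$, it projects $x$ onto the unit ball.

The output is the last $x$, or zero if a singular $A$ is encountered. The *curvature-free variant* uses the cold polynomial in every round and uploads only $J_k^\theta$.

## 5. Main result: the order–round frontier

**Theorem 1** (Compounding). *Let Assumptions 1 and 2 hold, with $m\to\infty$ and $\log p\le N^{1/8}$. Let $R\ge1$ possibly depend on $N$. If $m\ge C(\log N)^{1/R}$, then Algorithm 1 is efficient in at most $R$ rounds, for a suitable order and suitable groups. An upload consists of $p+p(p+1)/2$ numbers of $O(\log(pN))$ bits each.*

*Proof sketch.* If the reference has error $\omega$, both the value and the Jacobian of $g-h^0$ at $x$ are $O(\omega)$. The series (3) then converges for $|s|\le c\,\omega^{-1/2}$, and its truncation has error at most $\omega^{r/4}$. This holds for the Hessian as well as for the parameter, so the gain repeats in the next round.

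The order can be a small multiple of $m$ without changing the first-order variance. After $R$ rounds the bias is therefore $\exp\{-(cm)^R\}$, apart from negligible terms. See Appendix A. □

## 6. Sharpness over all protocols

**Theorem 2** (Lower bound). *Let $S=KB$ and $p\ge CR^8m^2S^{2/m}$. There is a model of dimension $p$ with the following property. For every $(R,B)$-protocol, some law $P$ satisfying Assumptions 1 and 2 gives*
$$\|\tilde\theta-\theta_0\|\ \ge\ \exp\Big\{-C(3Rm)^R\log\big(Rm\log(16S)\big)\Big\}\tag{5}$$
*with probability at least $1/3$.*

*If the uploads are integer vectors and the coordinator sees only their sum, the same holds with $S=4^{mR}B\lceil\log_2 2K\rceil$.*

The hard law has $2mR$ types of observation, of which a worker sees at most $m$. The maximizer encodes a path in a tree. The address of each step is divided among more than $m$ types, so no worker knows it. A polynomial of degree $O_R(m)$ can nevertheless read the address and reveal the next one. We show that a round advances only one level of the tree. Appendix B gives the proof.

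For fixed $R$, polynomial $B$ and $m\to\infty$ with $m\le\log N$, dimension $N^{o(1)}$ suffices. The messages may then contain derivative tensors of every fixed order. For summed uploads with $B\log N\le2^m$, dimension $O(m^2)$ suffices.

**Corollary 1** (Smallest blocks and fewest rounds). *Fix $R$ and let $m\to\infty$. Consider $(R,N)$-protocols over all models and laws with $p\le N^{1/3}$ that satisfy Assumptions 1 and 2. Constants may depend on $R$.*

*(i) Efficiency is attainable under (1). Under (2), no protocol is uniformly $\sqrt N$-consistent.*

*(ii) If $m=(\log N)^{b+o(1)}$, where $b>0$ and $1/b$ is not an integer, the least number of rounds that permits efficiency is $\lceil1/b\rceil$.*

*(iii) Restrict the class to laws for which a given reference has error at most $\omega\le1/\log N$. Then efficiency is attainable if $m^R\log(1/\omega)\ge C\log N$, and uniform $\sqrt N$-consistency is impossible if $m^R\log(1/\omega)\le c\log N$.*

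## 7. The price of omitting curvature

Boucher (2026) finds that single-machine curvature turns the depth $2^qr$ of a particular iteration into $r+q/2$. The next theorem shows that a loss of this kind, from geometric to linear growth in the number of rounds, affects every protocol with short uploads.

**Theorem 3** (Uploads of vector size).

*(a) Let Assumptions 1 and 2 hold in any dimension. If $m\to\infty$ and $mR\ge C\log N$, the curvature-free variant is efficient in at most $R$ rounds, with uploads of $O(p\log N)$ bits.*

*(b) Let $N$ be large and $mR\log(2m)\le c\log N$. There is a model with $\log p\le C(m+2)^R\log N$ in which every $(R,Np)$-protocol has, under some law satisfying Assumptions 1 and 2, an error of at least $N^{-1/4}$ with probability at least $1/3$.*

For fixed $R$, the dimension in (b) is covered by Theorem 1. Over one and the same class, uploading a matrix therefore lowers the smallest block size from $(\log N)^{1+o(1)}$ to $(\log N)^{1/R+o(1)}$.

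## 8. Discussion and limitations

**Dimension.** Some growth of $p$ is needed for a lower bound with long messages. In fixed dimension, a worker can describe its whole analytic score accurately with polylogarithmically many coefficients. Whether (1) is necessary in fixed dimension, when only boundedly many sums are transmitted, is not settled here.

**Hard instances.** The laws in Theorems 2 and 3 lie outside the model, and a single observation is too long to upload. Protocols that exploit correct specification or short observations may do better.

**The remaining factor.** Without a starting reference, the bounds on $m^R$ differ by a factor $\log\log N$. A similar gap remains in Theorem 3. We have not closed either.

**Computation.** Direct evaluation of (4) takes a number of operations exponential in $m$. Communication and statistical accuracy are the only costs studied here.

## 9. Conclusion

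Correcting local bias once and then taking Newton steps makes a round worth a factor of two. Correcting it in every round makes a round worth a factor proportional to the block size, at the same uplink. Uniformly in the dimension, no protocol with messages of polynomial length improves the resulting exponent $1/R$, and uploads of vector size lose the compounding.

## References

Arjevani, Y. and O. Shamir, "Communication Complexity of Distributed Convex Learning and Optimization," *NeurIPS*, 2015.

Babai, L., A. Gál, P. Kimmel, and S. Lokam, "Communication Complexity of Simultaneous Messages," *SIAM Journal on Computing*, 2003, *33*.

Boucher, S.-P., "Beyond One-Step Distributed Maximum Likelihood: Local Bias Cancellation, Global Synchronization, and the Price of Inexact Curvature," Working Paper 28, Université du Québec en Outaouais, 2026.

Colbrook, M. J., "Adversarial Wronskians: A Proof of the Kung–Traub Conjecture," 2026. arXiv:2610.40660.

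Dereziński, M. and M. W. Mahoney, "Distributed Estimation of the Inverse Hessian by Determinantal Averaging," *NeurIPS*, 2019.

Duchi, J., F. Ruan, and C. Yun, "Minimax Bounds on Stochastic Batched Convex Optimization," *COLT*, 2018.

Fan, J., Y. Guo, and K. Wang, "Communication-Efficient Accurate Statistical Estimation," *Journal of the American Statistical Association*, 2023, *118*.

Feldman, V. and B. Ghazi, "On the Power of Learning from k-Wise Queries," *ITCS*, 2017.

Hoeffding, W., "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, 1948, *19*.

Huang, C. and X. Huo, "A Distributed One-Step Estimator," *Mathematical Programming*, 2019, *174*.

Jordan, M. I., J. D. Lee, and Y. Yang, "Communication-Efficient Distributed Statistical Inference," *Journal of the American Statistical Association*, 2019, *114*.

Kumar, A., R. Meka, and A. Sahai, "Leakage-Resilient Secret Sharing against Colluding Parties," *FOCS*, 2019.

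Lepski, O., A. Nemirovski, and V. Spokoiny, "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 1999, *113*.

Meckes, E., *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

Montagnani, L., A. C. C. Coolen, and M. A. Jonker, "An Accurate and Single-Communication Federated Inference Algorithm," 2026. arXiv:2608.27063.

Otto, F. and C. Villani, "Generalization of an Inequality by Talagrand and Links with the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 2000, *173*.

Salehkaleybar, S., A. Sharifnassab, and S. J. Golestani, "One-Shot Federated Learning: Theoretical Limits and Algorithms to Achieve Them," *Journal of Machine Learning Research*, 2021, *22*.

Shamir, O., N. Srebro, and T. Zhang, "Communication-Efficient Distributed Optimization Using an Approximate Newton-Type Method," *ICML*, 2014.

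Tropp, J. A., "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 2012, *12*.

Viola, E. and A. Wigderson, "One-Way Multiparty Communication Lower Bound for Pointer Jumping with Applications," *Combinatorica*, 2009, *29*.

Woodworth, B., B. Bullins, O. Shamir, and N. Srebro, "The Min-Max Complexity of Distributed Stochastic Convex Optimization with Intermittent Communication," *COLT*, 2021.

Zhang, Y., J. C. Duchi, and M. J. Wainwright, "Communication-Efficient Algorithms for Statistical Optimization," *Journal of Machine Learning Research*, 2013, *14*.

Zhang, Z. and R. W. Yeung, "On Characterization of Entropy Function via Information Inequalities," *IEEE Transactions on Information Theory*, 1998, *44*.

Zhou, F., P. Li, and C.-H. Zhang, "High-Order Statistical Functional Expansion and Its Application to Some Nonsmooth Problems," preprint, 2021.

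Zhou, Z. and Y. Zhu, "Sparse Random Tensors: Concentration, Regularization and Applications," *Electronic Journal of Statistics*, 2021, *15*.

# Appendices

## A. Proofs of the upper bounds

Cauchy's estimate on complex lines bounds the first two derivatives of a field $h$ by $C\|h\|$ within distance $1/(2\Lambda)$ of $\Theta$. These bounds do not depend on $p$.

**Lemma 1** (Approximation). *There are constants $\tau,\omega_*>0$ with the following properties. On $\|h-g\|\le\tau$, the map $\Phi$ defined by the zero near $\theta_0$ is holomorphic and bounded by $C$. Let $\Pi$ be a cold polynomial, or a warm polynomial whose reference has error at most $\omega\le\omega_*$. Then:*

*(a) $\|\Pi(h)-\Phi(h)\|\le Ce^{-cr}$ whenever $\|h-g\|\le\tau$;*

*(b) in the cold case, $\|\Pi^\theta(g)-\theta_0\|\le Ce^{-cr}\|x-\theta_0\|$;*

*(c) in the warm case, $\|\Pi(g)-\Phi(g)\|\le(\omega/2)^{r/4}$.*

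*Proof. Cold case.* For $a\in[0,1]$, the field $g^a=(1-a)h^0+ag$ is the gradient of a $\Lambda^{-1}$-strongly concave function on $\Theta$. Let $\theta^a$ be its maximizer. Testing the first-order condition at $\theta_0$ and using the monotonicity of $-g$ gives
$$\langle x-\theta^a,\ \theta_0-\theta^a\rangle\le0 .$$
So $\theta^a$ lies in the ball with diameter $[x,\theta_0]$, and $\|\theta^a\|\le\sqrt2$. It is therefore an interior zero of $g^a$. It is Lipschitz in $a$ by strong concavity.

Let $s\in\mathcal D$, let $a$ be the nearest point of $[0,1]$, and let $\|h-g\|\le\tau$. Then $\|h^s-g^a\|\le C\tau$. Choose first $\varrho$ and then $\tau$ small. The map
$$z\mapsto z-Dg^a(\theta^a)^{-1}h^s(z)$$
is a $\tfrac12$-contraction of the complex ball of radius $\varrho$ about $\theta^a$. Its fixed point satisfies
$$\|\theta(h^s)-\theta^a\|\le2\Lambda\|h^s(\theta^a)\|\le C\tau<\varrho/2.\tag{6}$$
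By uniqueness and the continuity of $\theta^a$, these fixed points form a single branch. Hence $\Phi(h^s)$ is holomorphic in $(s,h)$ and bounded by $C$, and near $s=0$ it is given by (3).

A function bounded by $b$ on the unit disc differs at $w_*$ from its Taylor polynomial of degree $r$ by at most $bw_*^{r+1}/(1-w_*)$. Applied to $w\mapsto\Phi(h^{\varphi(w)})$, this proves (a).

For (b), note that $g^s(\theta^a)=(s-a)(g-h^0)(\theta^a)$ has norm at most $C\|x-\theta_0\|$. By (6), $\|\theta(g^s)-\theta_0\|\le C\|x-\theta_0\|$ on $\mathcal D$. Apply the same remainder bound to $\theta(g^{\varphi(w)})-\theta_0$.

*Warm case.* For small $\omega_*$ we have $\|A^{-1}\|\le2\Lambda$. The field $u=g-h^0$ satisfies $\|u(x)\|+\|Du(x)\|\le C\omega$. On a small complex ball of radius $\varrho$ about $x$, it follows that
$$\|u(z)\|\le C(\omega+\varrho^2),\qquad\|Du(z)\|\le C(\omega+\varrho).$$
The zeros of $h^s$ are the fixed points of $z\mapsto x-sA^{-1}(h-h^0)(z)$.

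Take $\varrho$ to be a small constant, and then $\tau$ and $\omega_*$ smaller. This map is a contraction of the ball for all $|s|\le2$ and $\|h-g\|\le\tau$. So $\Phi(h^s)$ is holomorphic and bounded there, and Cauchy's estimate gives (a).

For $h=g$, take $\varrho=\sqrt\omega$. The map is now a contraction of the ball for $|s|\le c/\sqrt\omega$, and the Jacobian $A+sDu$ stays bounded. The fixed point at $s=1$ is $\theta_0$. The Taylor remainder at $s=1$ is therefore at most $C(C\omega)^{(r+1)/2}$. This gives (c) when $\omega_*$ is small. □

**Lemma 2** (Influence preservation). *Let $\Pi$ be as in Lemma 1, with a nonrandom reference, and let $1\le r\le cm$. Then $\mathbb EJ_k=\Pi(g)$ and $\|J_k\|\le C^r$. Moreover,*
$$J_k^\theta=\Pi^\theta(g)+U_k+\zeta_k,\qquad\mathbb E\zeta_k=0,\qquad\mathbb E\|\zeta_k\|^2\le C\Big(\frac{e^{-cr}}m+\frac1{m^2}\Big).$$

*Proof.* Formula (4) is the unique symmetric function of the $m$ scores that is affine in each and equals $\Pi$ on the diagonal. It can therefore be computed from the expansion of $\Pi$ about $g$. With $\xi_i=g_i-g$ and $\Pi_j=D^j\Pi(g)/j!$,
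$$J_k=\Pi(g)+\sum_{j=1}^r\binom mj^{-1}\sum_{\{i_1,\dots,i_j\}\subset D_k}\Pi_j(\xi_{i_1},\dots,\xi_{i_j}).$$
By Lemma 1(a), $\Pi$ is bounded by $C$ on the $\tau$-ball about $g$. Cauchy's estimate and the polarization constant $j^j/j!\le e^j$ bound each summand by $Ca^j$, where $a=2e\Lambda/\tau$. Each summand is centred. This proves the first two claims.

The vector components of summands with different index sets are orthogonal in $L_2$. If $a^2r/m\le1/2$, the terms with $j\ge2$ have total second moment at most
$$C\sum_{j=2}^ra^{2j}\binom mj^{-1}\le C\sum_{j=2}^r\Big(\frac{a^2j}m\Big)^j\le\frac C{m^2}.$$
For $j=1$, Lemma 1(a) and Cauchy's estimate give $\|D\Pi^\theta(g)-D\theta(g)\|\le Ce^{-cr}$. Finally, $D\theta(g)[\xi_i]=\psi(X_i)$. □

The groups in Algorithm 1 are disjoint, so Lemma 2 applies in each round conditionally on the earlier rounds. Suppose that $r\to\infty$ and that the last group contains a fraction $1-o(1)$ of the workers. Averaging over that group gives
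$$\tilde\theta-\theta_0-U_N=\big(\Pi^\theta(g)-\theta_0\big)+o_p(N^{-1/2}),\tag{7}$$
where $\Pi$ is the polynomial of the last round. It remains to control the bias in (7).

**Proof of Theorem 1.** Let $C_1$ be a large constant. If $m\ge C_1\log N$, use one cold round with $r$ a large multiple of $\log N$. Lemma 1(a) makes the bias at most $1/N$.

Otherwise $K\ge N/(C_1\log N)$. Take $r=\lfloor c_1m\rfloor$, with $c_1$ so small that Lemma 2 applies and gives $\|J_k\|\le N^{1/8}$. Since $m\to\infty$, we may discard rounds and assume $R\le\log N$. Put $K_0=\lceil N^{3/4}\rceil$ workers in each of the first $R-1$ groups and all others in the last.

The matrix Hoeffding inequality (Tropp, 2012) implies that the mean of $K_0$ independent centred symmetric $p\times p$ matrices of norm at most $b$ has expected norm at most $Cb\sqrt{\log(2p)/K_0}$. For vectors, orthogonality gives the same bound. Whenever Lemma 2 applies, the sampling error of an early round thus has expectation $O(N^{-3/16})$. By Markov's inequality, with probability tending to one it is at most $\nu=N^{-1/8}$ in all such rounds.

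On that event, for a constant $c_2\le1/4$, the error after round $t<R$ is at most
$$2\max\{e^{-(c_2r)^t},\ \nu\}.$$
For $t=1$ this is Lemma 1(a). The displayed quantity is below $\omega_*$ for large $N$, so Lemma 1(c) gives the induction step. One more application bounds the bias of the last round by
$$\max\{e^{-(c_2r)^R},\ \nu^{r/4}\}.$$
This is at most $1/N$ under (1), and (7) proves efficiency.

In both cases the uploads are bounded by a power of $N$ on the event considered. Rounding their entries to multiples of $(pN)^{-2}$ takes $O(\log(pN))$ bits per entry and affects none of the estimates. □

**Proof of Theorem 3(a).** The case $m\ge C_1\log N$ was treated above without any condition on $p$. Otherwise choose $r$ as before, and discard rounds so that $R=O(\log N)$. For $t<R$, let $G_t$ contain $\lceil Kr^{-(R-t)}\rceil$ workers. These groups use $o(K)$ workers in total.

Let $\beta=Ce^{-cr}$ be the factor in Lemma 1(b), so that $\beta\le1/r$ for large $N$. Let $e_t$ be the root mean squared error of $x$ after round $t$. Lemmas 1(b) and 2 give
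$$e_t\le\beta e_{t-1}+Cr^{(R-t)/2}N^{-1/2},\qquad e_0\le1 .$$
The last bias therefore has $L_2$ norm at most
$$\beta e_{R-1}\le\beta^R+CN^{-1/2}\sum_{j\ge1}(\beta\sqrt r)^j .$$
This is $o(N^{-1/2})$ when $mR\ge C\log N$, and (7) applies. A vector of norm $N^{O(1)}$ can be encoded to accuracy $N^{-2}$ with $O(p\log N)$ bits. □

## B. Proofs of the lower bounds

### B.1. Unfolding a protocol

Let $Y_{t,j}$, for $t\le R$ and $j\le M_t$, and $W$ be independent random elements of Polish spaces. We call $Y_{t,1},\dots,Y_{t,M_t}$ the *shares* of level $t$. Consider a deterministic $R$-round protocol with at most $S$ uploaded bits in total per round. Each worker sees $W$ and a fixed set of at most $m$ shares of each level.

We shall make $k_t$ copies of every share of level $t$, and write $\mathbf Y_t$ for their collection. A *corner of depth $t$* is a choice of one copy of each share of levels $1,\dots,t$. Put
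$$s_t=\prod_{u\le t}k_u^{M_u},\qquad\eta_t=S\sum_{u\le t}k_u^{\,m-M_u},$$
so that there are $s_t$ such corners, with $s_0=1$ and $\eta_0=0$.

For a collection $X$ of variables or copies, its *deficit* $d(X\mid Z)$ is the expected Kullback–Leibler divergence of its conditional law given $Z$ from the product of the original laws.

**Lemma 3** (Unfolding). *There is a joint law of $\mathbf Y_1,\dots,\mathbf Y_R$, $W$ and records $Z_0,\dots,Z_R$, each record containing the previous one, such that:*

*(i) every corner of depth $R$, together with $W$, has the original law;*

*(ii) $Z_t$ contains $\mathbf Y_t$, and $Z_R$ determines the protocol's output at every corner;*

*(iii) $d(\mathbf Y_t\mid Z_{t-1})\le s_t\eta_{t-1}$ and $d(W\mid Z_R)\le s_R\eta_R$.*

*Proof.* Deficits are nonnegative and obey the chain rule
$$d(X,V\mid Z)=d(V\mid Z)+d(X\mid V,Z).$$
Adding $b$ bits to $Z$ raises a deficit by a conditional mutual information, hence by at most $b$.

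Now replace $X$ by $k$ copies, drawn independently from its conditional law given $(V,Z)$. Each $(X^i,V,Z)$ has the law of $(X,V,Z)$, and
$$d(X^1,\dots,X^k,V\mid Z)=d(V\mid Z)+k\,d(X\mid V,Z)\le k\,d(X,V\mid Z).\tag{8}$$

Let $V_t$ consist of $W$ and the shares of levels above $t$. We maintain three properties after stage $t$:

- Every corner of depth $t$, together with $V_t$, has the original law.
- $Z_t$ contains all copies made so far and, for each corner of depth $t$, the first $t$ rounds of the transcript on that corner and $V_t$.
- $d(V_t\mid Z_t)\le s_t\eta_t$.

They hold for $t=0$ with an empty record.

At stage $t$, apply (8) to $Y_{t,1},\dots,Y_{t,M_t}$ in turn, each time conditioning on everything else present. Any choice of copies has, jointly with $(Z_{t-1},V_t)$, the same law as the variables it replaces. This preserves the first property. It also shows that the transcripts already recorded remain correct almost surely.

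The joint deficit of $(\mathbf Y_t,V_t)$ given $Z_{t-1}$ is at most $k_t^{M_t}s_{t-1}\eta_{t-1}=s_t\eta_{t-1}$. By the chain rule, this bounds both $d(\mathbf Y_t\mid Z_{t-1})$ and $d(V_t\mid Z_{t-1},\mathbf Y_t)$.

Fix a corner of depth $t-1$. All its extensions share the first $t-1$ rounds of the transcript. A worker sees at most $m$ shares of level $t$, so its next upload has at most $k_t^m$ versions among these extensions. All round-$t$ uploads at all corners can therefore be listed in
$$s_{t-1}k_t^mS=s_t(\eta_t-\eta_{t-1})$$
bits. Add $\mathbf Y_t$ and this list to $Z_{t-1}$ to obtain $Z_t$. This completes the induction. Later stages preserve the law of $Z_t$, so the earlier bounds in (iii) persist. □

### B.2. From triangular systems to likelihoods

Divide the coordinates of $\theta$ into ordered blocks, each owned by one of $M$ types. Let $F$ be a real polynomial map in which each block depends only on earlier blocks of $\theta$. Let $F_{[j]}$ keep the blocks owned by type $j$ and set the others to zero. With the bilinear dot product, define
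$$\ell_j(\theta)=-\tfrac12\,\theta\cdot\theta+M\,\theta\cdot F_{[j]}(\theta)-\tfrac M2\,F_{[j]}(\theta)\cdot F_{[j]}(\theta).\tag{9}$$
An observation is the function $\ell_j$, with $j$ uniform on $\{1,\dots,M\}$.

Each family of functions $\ell$ used below is compact, and it forms a likelihood model. Give the point $\ell$ the density $e^{\ell(\theta)}$ with respect to a measure of small total mass, and assign the remaining probability to one extra point. That point is never observed.

**Lemma 4** (Embedding). *Suppose $\|F\|\le c\,\omega/M$ on the complex ball of radius $4$, where $\omega\le1$ and $c$ is a small absolute constant. Then Assumptions 1 and 2 hold, $\theta_0$ is the unique solution of $\theta=F(\theta)$, and the reference $(0,-I)$ has error at most $\omega$.*

*Proof.* The last two terms of (9) are bounded by $5c\omega$ on that ball. Their gradient and Hessian are thus at most $Cc\omega\le\omega/2$ on the ball of radius $3$. This gives the bounds on $g_i$ and $H$.

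The average of the $\ell_j$ is $-\frac12\|\theta-F(\theta)\|^2$. By triangularity it vanishes at exactly one point. That point is reached by iterating $F$ from zero, so its norm is at most $c\omega$. □

Each $\ell_j$ is strongly concave on $\Theta$, so the centralized MLE has error $O_p(N^{-1/2})$ on these instances.

### B.3. Proof of Theorem 2

Set
$$M_t=2m(R-t+1),\quad M=M_1,\quad k=\big\lceil(3200R^2S)^{1/m}\big\rceil,\quad n=20RMk^2,$$
and $d_t=M_1+\dots+M_t$, with $d_0=0$. The nodes of depth $t$ of a tree are the elements of $[n]^{d_t}$. Let
$$Y_{t,j}:[n]^{d_{t-1}}\to[n],\qquad W:[n]^{d_R}\to\{\pm1\}$$
be independent uniformly random tables. They define a path from the root $v_0$:
$$v_t=\big(v_{t-1},\,Y_{t,1}(v_{t-1}),\dots,Y_{t,M_t}(v_{t-1})\big).$$

**Lemma 5** (Pointer jumping). *A protocol as in Section B.1 guesses $W(v_R)$ with probability at most $0.6$.*

*Proof.* Apply Lemma 3 with every $k_t=k$. Put $\varepsilon=2Sk^{-m}\le(40R)^{-2}$. We have $\eta_t\le2Sk^{m-M_t}$, $M_{t-1}=M_t+2m$ and $M_R=2m$. Hence
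$$d(\mathbf Y_t\mid Z_{t-1})\le\varepsilon s_{t-1},\qquad d(W\mid Z_R)\le\varepsilon s_R .$$

Call the empty corner *clean*. Call a corner of depth $t$ clean if its parent is clean and, at the node reached by its parent, the $k$ copies of each table of level $t$ take distinct values. Clean corners of depth $t$ reach distinct nodes. These corners and their nodes are determined by $Z_t$.

Divergence from a product law is superadditive over coordinates. The conditional divergences of the entries of $\mathbf Y_t$ at the nodes of clean parents thus have expected sum at most $\varepsilon s_{t-1}$. Under the product law, a collision at one node has probability at most $Mk^2/n=1/(20R)$. By Pinsker's inequality and Cauchy–Schwarz, the expected fraction of corners that cease to be clean at level $t$ is at most $1/(20R)+\sqrt\varepsilon$.

Apply the same two inequalities to the values of $W$ at the distinct nodes reached by clean corners of depth $R$. The guesses are determined by $Z_R$. So the expected fraction of corners with a correct guess is at most
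$$\tfrac12+\sqrt\varepsilon+R\Big(\frac1{20R}+\sqrt\varepsilon\Big)\le0.6 .$$
By Lemma 3(i), this expected fraction is the success probability. □

The tables must be read by multilinear maps of small norm. The following elementary estimate suffices; see Zhou and Zhu (2021) for related bounds.

**Lemma 6** (Sparse signed tensors). *Let $d\ge1$, and let $Y:[n]^d\to[n]$ and $\sigma:[n]^d\to\{\pm1\}$ be independent uniform tables. With probability at least $1-n^{-3}$, for all $z_1,\dots,z_d\in\mathbb C^n$,*
$$\Big\|\sum_{v\in[n]^d}\sigma(v)\,z_{1,v_1}\cdots z_{d,v_d}\,e_{Y(v)}\Big\|\le(C\log n)^{d+2}\prod_i\|z_i\| .$$

*Proof.* Regard the map as a $(d+1)$-linear form $T$, and put $E=C(d+1)\log n$. The number of nonzero entries on an axis-parallel line is either one or binomial with mean one. With probability at least $1-n^{-3}/2$, it is at most $E$ on every line.

Evaluate $T$ at $d+1$ nonzero vectors with entries in $\{0,\pm1\}$. Let $s$ be the largest of their support sizes and $\pi$ the product of the sizes. The bound on lines gives $|T|\le E\pi/s$.

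The value is also a sum of independent centred terms bounded by one, with total variance $\pi/n\le\pi/s$. For a given $s$ there are at most $(3n)^{s(d+1)}$ choices of vectors. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}/2$, all choices satisfy $|T|\le C(\sqrt{\pi E}+sE)$.

Use the first bound if $s\ge\sqrt\pi$ and the second otherwise. In both cases $|T|\le CE\sqrt\pi$.

Let a real unit vector have ordered absolute entries $a_1\ge\dots\ge a_n$, and put $a_{n+1}=0$. It is a nonnegative combination of normalized $\{0,\pm1\}$ vectors with total weight
$$\sum_i(a_i-a_{i+1})\sqrt i\ \le\ \sum_ia_i/\sqrt i\ \le\ \sqrt{1+\log n}.$$
A complex vector costs a further factor two. So the norm of $T$ is at most $CE\,(2\sqrt{1+\log n})^{d+1}\le(C\log n)^{d+2}$. □

**The instance.** Add a level $R+1$ with $M_{R+1}=1$ and one more uniform table $Y_{R+1,1}$. For $t\le R$, draw independent uniform signs $\sigma_t$ on $[n]^{d_{t-1}}$, and put $\sigma_{R+1}=W$.

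The parameter has blocks $\theta_{t,j}\in\mathbb R^n$, for $t\le R+1$ and $j\le M_t$. Type $j$ owns the blocks $\theta_{t,j}$. The dimension is $n(d_R+1)\le CR^8m^2S^{2/m}$; on any further coordinates set $F=0$.

For $v\in[n]^{d_{t-1}}$, let $\theta^v$ be the product of the coordinates that $v$ selects, one from each block of level below $t$. Define
$$F_{t,j}(\theta)=\kappa\,\beta^{\,d_{t-1}}\sum_v\sigma_t(v)\,\theta^v\,e_{Y_{t,j}(v)},\qquad\beta=(C'\log n)^{-3},\quad\kappa=c/M^2,$$
with $C'$ large and $c$ as in Lemma 4.

There are at most $\min(n,M^2)$ blocks. By Lemma 6, with probability at least $0.99$ every $F_{t,j}$ is bounded by $\kappa$ on the complex ball of radius $4$. On that event Lemma 4 applies.

Each $M_t$ with $t\le R$ is even, so the signs of earlier levels cancel in $\theta^v$. Induction shows that the solution of $\theta=F(\theta)$ is
$$\theta_{t,j}=a_t\,\sigma_t(v_{t-1})\,e_{Y_{t,j}(v_{t-1})},\qquad a_t=\kappa\prod_{u<t}(\beta a_u)^{M_u}.$$
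Thus $\beta a_{t+1}=(\beta a_t)^{M_t+1}$, and
$$a_{R+1}\ge(\beta\kappa)^{(3Rm)^R},\qquad\log\frac1{\beta\kappa}\le C\log\big(Rm\log(16S)\big).\tag{10}$$

**The reduction.** Suppose an estimate is at distance less than $a_{R+1}/2$ from this solution. Then the coordinate of largest modulus in its last block has sign $W(v_R)$.

Condition on the shared randomness, the types of all $N$ observations, the signs $\sigma_1,\dots,\sigma_R$ and the table $Y_{R+1,1}$. These are independent of $W$ and of the shares of levels $1,\dots,R$. Each worker's data are now a function of $W$ and of at most $m$ shares of each level.

By Lemma 5, the error is at least $a_{R+1}/2$ with probability at least $0.4$. After discarding the event of probability $0.01$ above, some admissible law has such an error with probability at least $1/3$. With (10), this proves (5).

If the coordinator sees only sums, merge all workers that hold the same set of types, and let each merged worker upload its partial sum. There are at most $2^M=4^{mR}$ merged workers, each with at most $m$ types. A partial sum takes at most $B\lceil\log_22K\rceil$ bits. The same proof applies with the stated $S$. □

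**Proof of Corollary 1.** For $p\le N^{1/3}$, the uploads of Theorem 1 fit in $N$ bits. Under (2), apply Theorem 2 with $S\le N^2$. The required dimension is $N^{o(1)}$, and the right side of (5) is at least $N^{-1/4}$ when $c$ is small. This proves (i), and (ii) follows.

For (iii), run the proof of Theorem 1 with the warm polynomial from the first round on. The last bias is at most $\max\{\omega^{(r/4)^R},\nu^{r/4}\}$. For the converse, replace $\kappa$ by $c\,\omega/M^2$. By Lemma 4, the reference $(0,-I)$ then has error at most $\omega$. Since $\omega\le1/\log N$ and $m\le\log N$, we have $\log(1/(\beta\kappa))\le C\log(1/\omega)$. The first inequality in (10) finishes the proof. □

### B.4. Proof of Theorem 3(b)

We use a transport inequality of Otto and Villani (2000). On a compact connected Riemannian manifold with Ricci curvature at least $\varrho>0$, any law can be coupled with the uniform law so that the mean squared distance is at most $2/\varrho$ times its divergence from the uniform law. With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$ (Meckes, 2019), and so do its powers. Hence random rotations $Y_i$ can be coupled with independent uniform rotations $G_i$ so that
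$$\mathbb E\sum_i\|Y_i-G_i\|_F^2\le\frac8{n-2}\,\mathrm{KL}\big(\text{law of }(Y_i)\,\big\|\,\text{uniform}\big).\tag{11}$$

**The instance.** Let $M_t=M=m+1$ for every $t$. Put $k_R=N^7$ and $k_{t-1}=k_t^{M+1}$, and let $n=Ns_R^2$. Then $\log n\le C(m+2)^R\log N$.

Let the shares $Y_{t,j}$ and $W$ be independent uniform elements of $SO(n)$. List them lexicographically, with $W$ last, as $O_1,\dots,O_L$, where $L=MR+1\le N$. With blocks $\theta_1,\dots,\theta_L\in\mathbb R^n$, set
$$F_1=\kappa O_1e_1,\qquad F_i(\theta)=\kappa O_i\theta_{i-1},\qquad\kappa=c/M .$$
Type $j$ owns the blocks built from the $Y_{t,j}$, and type $1$ also owns the last block. Lemma 4 applies for small $c$. The last block of $\theta_0$ is $\kappa^Lx$, where $x=O_L\cdots O_1e_1$.

Here $p=Ln$, so the total upload per round is $S\le N^3n$. Condition on the types and the shared randomness. We show that an output $y$ satisfies $\|y-x\|<1/2$ with probability at most $1/2+O(1/N)$.

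**Coupling.** Apply Lemma 3, and regard $W$ as a level $R+1$ with a single copy. Since $\eta_t\le2S/k_t$, the deficit of level $t$ given $Z_{t-1}$ is at most $2nN^{-4}s_{t-1}$ for every $t\le R+1$.

Apply (11) conditionally on $Z_{t-1}$, with fresh randomness at each level. This couples the copies of level $t$ with uniform rotations $G$, which are independent of one another, of $Z_{t-1}$ and of the earlier $G$'s. The sum $\Delta_t$ of the squared Frobenius distances at level $t$ satisfies
$$\mathbb E\Delta_t\le CN^{-4}s_{t-1}.\tag{12}$$

After any number of steps of the chain, let $X$ be the matrix whose columns are the images of $e_1$ under all choices of copies so far. Let $\tilde X$ be the same matrix built from the $G$'s.

Two distinct columns of $\tilde X$ have mean squared inner product $1/n$, as one sees at the last step where their choices differ. So the final Gram matrix has mean squared Frobenius distance at most $s_R^2/n=1/N$ from the identity. The earlier Gram matrices are principal submatrices of it. Therefore $\|\tilde X\|\le2$ at every step, with probability $1-O(1/N)$.

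One step with $k$ copies replaces $X$ by $[Y^1X,\dots,Y^kX]$. Write
$$Y^iX-G^i\tilde X=Y^i(X-\tilde X)+(Y^i-G^i)\tilde X .$$
At level $t$ there are at least $s_{t-1}$ columns. On the event above, a step at that level therefore raises the root mean squared distance between corresponding columns by at most $2\sqrt{\Delta_t/s_{t-1}}$. By (12), the expected total over the $L$ steps is at most $CLN^{-2}\le C/N$.

**Conclusion.** At a uniformly chosen corner, the final vectors $x$ and $\tilde x$ satisfy $\|x-\tilde x\|\le1/2$ with probability $1-O(1/N)$. The output $y$ is determined by $Z_R$ and the corner. The vector $\tilde x$ is uniform on the unit sphere and independent of both.

The inequality $\|y-\tilde x\|<1$ requires $\langle y,\tilde x\rangle>0$, which has probability at most $1/2$. By Lemma 3(i), this proves the claim about $y$.

For large $N$, some law in the family thus forces an error of at least
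$$\kappa^L/2\ \ge\ \exp\{-CmR\log(2m)\}\ \ge\ N^{-1/4}$$
with probability at least $1/3$. □
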